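# Isotonic Quantile Regression: Heteroscedasticity and the Limits of the Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how smoothly the error distribution must vary with the covariate for isotonic quantile regression to keep its cube-root rate uniformly. The design is equispaced, the response is bounded, the quantile function is nondecreasing and Lipschitz, and the error density is bounded above but not below. The error cdf is Hölder of order $\beta\in(0,2]$ in the covariate, and the loss is squared conditional coverage error. The worst-case risk of the isotonic estimator and the minimax risk are both found up to constants. The isotonic estimator has the cube-root rate at an interior point exactly when $\beta=2$, and on average exactly when $\beta\ge1$. For the best estimators the thresholds are $1$ and $1/2$. The minimax average risk has order $n^{-\gamma}$, where $\gamma=\min\{(1+\beta)/2,\ (4\beta+1)/(5\beta+2),\ 2/3\}$. A fixed model with a constant quantile function is also given in which the isotonic estimator converges at rate $n^{-\beta/(2\beta+2)}$ to an explicit limit.

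*AMS subject classification.* 62G08, 62G20, 62C20.

*Keywords and phrases.* Isotonic quantile regression, heteroscedasticity, conditional coverage, minimax lower bounds.

## 1 Introduction

Fix $\lambda\in(0,1)$ and consider independent observations

$$y_i=f(x_i)+\epsilon_i,\qquad x_i=i/n,\qquad i=1,\dots,n.\tag{1}$$

Here $f$ is nondecreasing and $\epsilon_i$ has cdf $G(\cdot|x_i)$, with density $g(\cdot|x_i)$. It is assumed that $G(0|x)=\lambda$ for all $x$. The isotonic quantile regression estimator $\hat f=(\hat f_1,\dots,\hat f_n)$ of Casady and Cryer (1976) minimizes

$$\sum_{i=1}^n(y_i-q_i)\bigl(\lambda-1(y_i\le q_i)\bigr)\tag{2}$$

over $q_1\le\dots\le q_n$. Our results hold for any measurable choice of minimizer.

Limiting distributions were obtained by Wright (1984) and Wang and Huang (2002). Abrevaya (2005) treated the heteroscedastic model (1), assuming among other things that $G$ has two derivatives in $x$. His result takes a suggestive form when expressed through the *coverage error*

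$$p_i(\theta)\equiv P(y_i\le\theta)-\lambda .$$

The value $p_i(\hat f_i)$ is the amount by which the fitted curve misses its nominal level for a new response at $x_i$. This is the relevant error when the curve is used as a reference centile, for instance for birthweight. For $x_0\in(0,1)$ and $i_0=\lceil nx_0\rceil$, Abrevaya's limit becomes

$$n^{1/3}p_{i_0}(\hat f_{i_0})\xrightarrow{d}\{4\lambda(1-\lambda)f'(x_0)g(0|x_0)\}^{1/3}\mathcal Z,\tag{3}$$

where $\mathcal Z$ has Chernoff's distribution.

The density is in the numerator of (3), and the variation of $G$ with $x$ does not appear. This suggests that upper bounds on $f'$ and $g$ should guarantee a coverage error of order $n^{-1/3}$, whatever the heteroscedasticity. We show that this is false, find the correct rates, and determine how much any other estimator can improve on them.

The closest rate results use a lower bound on the density. For $\beta\le 1$, Mösching and Dümbgen (2020, Theorem 3.6) obtain the pointwise rate $n^{-\beta/(2\beta+1)}$ when the conditional cdf is $\beta$-Hölder in $x$, the density at $x_0$ is bounded below near the quantile, and *all* conditional quantiles are monotone. Dümbgen and Lüthi (2022) need only one monotone quantile, but their rates for confidence bands assume a linear growth condition uniformly in $x$.

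Without a lower bound, Kiyani, Pappas and Hassani (2024) show that mean squared coverage error is at most a constant times the excess risk for the loss in (2). Together with the standard excess-risk bound for bounded monotone functions, this gives order $n^{-1/2}$. That is the limit of our average rates as $\beta\downarrow0$.

Section 2 gives the exact worst-case rates of $\hat f$. Section 3 gives the minimax rates and estimators that attain them. Section 4 shows that the slow pointwise rate also occurs for ordinary estimation error in a single fixed model. The proofs are in the Appendix.

## 2 Results

Fix $\beta\in(0,2]$ and $L\ge1$. The following conditions are to hold for all $x,x'\in[0,1]$ and all real $z,z'$.

**ASSUMPTION 1. (Boundedness)**

(i) The response takes values in $[0,1]$.

(ii) $|G(z|x)-G(z'|x)|\le L|z-z'|$.

(iii) $0\le f(x')-f(x)\le L(x'-x)$ when $x\le x'$.

**ASSUMPTION 2. (Smoothness of the heteroscedasticity)**

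(i) $|G(z|x)-G(z|x')|\le L|x-x'|^{\min(\beta,1)}$.

(ii) If $\beta>1$, then $G$ is differentiable in $x$ and $|\partial_xG(z|x)-\partial_xG(z|x')|\le L|x-x'|^{\beta-1}$.

Let $\mathcal P_\beta$ be the class of models (1) that satisfy both assumptions. For an estimator $\bar f$, define the worst-case pointwise and average risks

$$\mathcal R_0(\bar f)\equiv\sup_{\mathcal P_\beta}E\,p_{i_0}(\bar f_{i_0})^2,\qquad \mathcal R(\bar f)\equiv\sup_{\mathcal P_\beta}\frac1n\sum_{i=1}^nE\,p_i(\bar f_i)^2 .$$

The cube-root rate corresponds to a risk of order $n^{-2/3}$.

Throughout, $x_0\in(0,1)$ is fixed. So that the class contains our examples, $L$ is taken to be at least a constant $L_0(\lambda,\beta)$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from zero and infinity for large $n$.

**THEOREM 2.1** *For $0<\beta\le2$,*

$$\mathcal R_0(\hat f)\asymp n^{-\beta/(\beta+1)},\qquad \mathcal R(\hat f)\asymp n^{-\min\{(\beta+1)/(\beta+2),\,2/3\}}.$$

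*The first lower bound, and the second when $\beta\le1$, are attained along models with $f(x)=3/8+x/4$, $G$ infinitely differentiable in $(z,x)$, and $g(0|x)>0$ for all $x$. For the first, $g$ also satisfies Assumption 2 and $\partial_zg$ is bounded, uniformly in $n$.*

Each of these models satisfies the assumptions of Abrevaya (2005), and the scale in (3) stays bounded along them. Thus two derivatives in $x$, the number assumed there, are exactly what a uniform cube-root rate at a point requires. With Lipschitz heteroscedasticity, the pointwise coverage error can be of order $n^{-1/4}$.

The reason can be seen informally. If $p_{i_0}(\theta)=t>0$, smoothness guarantees a comparable error over a distance $t^{1/\beta}$ to the left of $x_0$. These points contribute $nt^{1+1/\beta}$ to the sums of signs that determine $\hat f$. Points farther away may contribute no signal, and the estimator pools them anyway, which adds noise of order $\sqrt n$. The two terms balance at $t=n^{-\beta/(2\beta+2)}$.

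Roughness matters because it allows large errors on small sets. Under Assumption 1 alone, the mean *absolute* coverage error of $\hat f$, averaged over the design, is $O(n^{-1/3})$. This follows by integrating (10) in the Appendix.

## 3 Optimal Rates

The infima below are over all estimators, monotone or not.

**THEOREM 3.1** *For $0<\beta\le2$,*

$$\inf_{\bar f}\mathcal R_0(\bar f)\asymp n^{-\min\{2\beta/(2\beta+1),\,2/3\}},\qquad \inf_{\bar f}\mathcal R(\bar f)\asymp n^{-\gamma},$$

*where*

$$\gamma=\begin{cases}(1+\beta)/2,&0<\beta\le1/5,\\ (4\beta+1)/(5\beta+2),&1/5\le\beta\le1/2,\\ 2/3,&1/2\le\beta\le2.\end{cases}$$

The pointwise rate is the familiar one of a local sample quantile and is included for comparison. The main content of the theorem is the average rate. Comparing the two theorems shows that $\hat f$ loses a power of $n$ at a point for every $\beta<2$, and on average for every $\beta<1$.

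Table 1. Smallest $\beta$ for which the risk is $O(n^{-2/3})$

| | At a point | On average |
|---|---|---|
| Isotonic estimator | 2 | 1 |
| Best estimator | 1 | 1/2 |

The average rate is attained by correcting $\hat f$. Put

$$k\equiv n^{2\gamma-1},\qquad m\equiv\lceil k^{5/2}n^{-1/2}\rceil,\qquad \omega\equiv 2L/k,\qquad A\equiv48L^2 .\tag{4}$$

Divide the indices into consecutive *blocks* of between $\lfloor n/k\rfloor$ and $2\lfloor n/k\rfloor$ points. Divide each block into consecutive *cells* of between $m+1$ and $2m+1$ points. Write $\xi_i(\theta)\equiv1(y_i\le\theta)-\lambda$. For a block $B$, let $\hat\theta_B$ be the smallest minimizer over $[0,1]$ of

$$T(\theta)\equiv\frac1m\sum_{\text{cells }J\subset B}\ \sum_{\substack{i,j\in J\\ i\ne j}}\xi_i(\theta)\xi_j(\theta)+\frac Ak\Bigl|\sum_{i\in B}\xi_i(\theta)\Bigr| .\tag{5}$$

The corrected estimator is

$$\tilde f_i\equiv\operatorname{median}\{\hat\theta_B-\omega,\ \hat f_i,\ \hat\theta_B+\omega\},\qquad i\in B.\tag{6}$$

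It depends on $\beta$ and $L$, and it need not be monotone.

The first term of (5) is a statistic of the kind used for specification testing by Zheng (1998) and for minimum distance estimation by Lavergne and Patilea (2013). Its role is related to the density weighting that gives efficiency in parametric quantile regression (Newey and Powell (1990)).

The hardest models explain the three regimes. On each of about $k$ strips, the quantile takes one of two values about $1/k$ apart. A few short stretches of the strip put mass between these values, and the rest put none. An observation falling between the two values reveals that its neighbours are informative, and (5) exploits this. For $\beta\le1/5$, the informative stretches can be single design points. For $\beta>1/5$, they must contain neighbours. From $\beta=1/2$ onward, these models are no harder than homoscedastic ones. Mixing over small perturbations of a nuisance function is a standard device for lower bounds; see Robins et al. (2009).

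## 4 An Example

The models in Theorem 2.1 change with $n$, and their density $g(0|x_0)$ tends to zero. The slow rate also occurs without either feature.

Let $\phi$ be an even $C^\infty$ function, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $[-1/2,1/2]$. Put $\kappa\equiv\int\phi$.

**THEOREM 4.1** *For each $\beta\in(0,2]$ there is a model in $\mathcal P_\beta$, not depending on $n$, with $f\equiv1/2$ and*

$$G(z|x)=\lambda+z\,\phi\!\left(\frac{x-x_0}{|z|^{1/\beta}}\right)+z|z|^{1+1/\beta}\tag{7}$$

*for all $x$ and all sufficiently small $z\neq0$. Its conditional $\lambda$-quantile is unique at every $x$, and $g(0|x_0)=1$. In this model,*

$$n^{\beta/(2\beta+2)}\bigl(\hat f_{i_0}-f(x_0)\bigr)\xrightarrow{d}\operatorname{sign}(M)\,|M/\kappa|^{\beta/(\beta+1)},$$

*where $M=\sqrt{\lambda(1-\lambda)}\,\bigl(\sqrt{x_0}\,|N_1|-\sqrt{1-x_0}\,|N_2|\bigr)$ and $N_1,N_2$ are independent standard normal variables.*

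For $\beta\le1$, this model satisfies the Hölder, design and growth conditions of Mösching and Dümbgen (2020, Theorem 3.6). Their stochastic ordering assumption therefore cannot be replaced by monotonicity of the quantile being estimated. The example does not contradict (3), since here $f'=0$ and $g$ is discontinuous at $(0,x_0)$.

## Appendix

Positive constants $c,C$ depend only on $\lambda,\beta,L,x_0$, and $n$ is large. The reflection $(x,y,\lambda)\mapsto(1-x,1-y,1-\lambda)$ preserves the assumptions, up to an immaterial shift of the design by $1/n$. It is therefore enough to treat upper tails. Write

$$e_i\equiv p_i(\hat f_i),\qquad S_{u,v}(\theta)\equiv\sum_{i=u}^v\xi_i(\theta),\qquad D(I)\equiv\sup_\theta\Bigl|\sum_{i\in I}\{\xi_i(\theta)-p_i(\theta)\}\Bigr| .$$

Fix two $C^\infty$ cdfs $G_0,G_1$ of laws on $[-1/4,1/4]$. Take $G_0=\lambda$ on $[-1/8,1/8]$. Take $G_1(0)=\lambda$, with a density that is positive on $(-1/4,1/4)$ and has a smooth square root. Note that a sum of non-overlapping bumps $h^\beta\phi((x-a)/h)$, with $h\le1$, satisfies the inequalities of Assumption 2 with a constant independent of $h$.

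Two standard facts will be used. First, let $M_r$ be partial sums of independent centred variables, each confined to an interval of length one. By Hoeffding's lemma, $\exp(8\eta M_r-8\eta^2r)$ is a supermartingale, so

$$P(M_r\ge a+\eta r\text{ for some }r)\le e^{-8a\eta},\qquad a,\eta>0.\tag{8}$$

Second, let $P,Q$ be product measures whose factors have squared Hellinger distances $H_j^2\le1$, with $\sum_jH_j^2\le C$. Then (Tsybakov (2009, Section 2.4))

$$\int\min(dP,dQ)\ge\tfrac12\prod_j(1-H_j^2/2)^2\ge c.\tag{9}$$

The first lemma is a form of the usual optimality conditions; compare Mösching and Dümbgen (2020, Proposition 4.2).

**LEMMA A.1** *All $\hat f_i$ lie in $[0,1]$. Moreover:*

*(a) If $u$ is the first index with $\hat f_u>\theta$, then $S_{u,v}(\theta)\le0$ for all $v\ge u$.*

*(b) If, for some $u\le i$, $S_{u,v}(\theta)<0$ for all $v\ge i$, then $\hat f_i\ge\theta$.*

*Proof.* Truncating to $[0,1]$ strictly reduces (2) unless it changes nothing.

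In (a), $\hat f_u,\dots,\hat f_v$ can be lowered slightly without violating monotonicity. Optimality gives $\sum_{l=u}^v\{1(y_l<\hat f_l)-\lambda\}\le0$, which implies the claim.

In (b), suppose $\hat f_i<\theta$, and let $v\ge i$ be the last index with $\hat f_v<\theta$. Raising $\hat f_u,\dots,\hat f_v$ slightly gives $\sum_{l=u}^v\{1(y_l\le\hat f_l)-\lambda\}\ge0$. Hence $S_{u,v}(\theta)\ge0$, a contradiction. ∎

**LEMMA A.2** *We have $E\,D(I)^6\le C|I|^3$. For $a,\eta>0$, with maxima taken over families of disjoint index intervals,*

$$E\max\sum_j\bigl(D(I_j)-a-\eta|I_j|\bigr)_+\le\frac{Cn}{a^3\eta^2},\qquad E\max\sum_j\bigl(D(I_j)-a\bigr)_+\le\frac{Cn}a .$$

*Proof.* After symmetrization and ordering of the $y_i$, the supremum defining $D(I)$ becomes the maximal absolute partial sum of $|I|$ random signs. The inequalities of Doob and Khintchine give the moment bound.

Every index interval is a disjoint union of dyadic intervals $J$, with at most two of each length. Put $s=a/\eta$. Set $t_J=(a/16)(|J|/s)^{1/4}$ if $|J|\le s$, and $t_J=\eta|J|$ otherwise. The thresholds of the pieces of $I$ sum to at most $a+\eta|I|$.

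Since $D$ is subadditive, the first maximum is at most $\sum_J(D(J)-t_J)_+$, summed over all dyadic $J\subset\{1,\dots,n\}$. Using $(D-t)_+\le D^6/t^5$, its expectation is at most

$$Cn\sum_{2^l\le s}\frac{2^{2l}}{a^5(2^l/s)^{5/4}}+Cn\sum_{2^l>s}\frac{2^{2l}}{(\eta2^l)^5}\le\frac{Cn}{a^3\eta^2}.$$

For the last assertion, take $\eta=1/a$ and use $\sum_j|I_j|\le n$. ∎

### Proof of Theorem 2.1

*Step 1: the pointwise upper bound.* Let $0<t<1-\lambda$ and choose $\theta$ with $p_{i_0}(\theta)=t$. The function $\psi(x)=G(\theta-f(x_{i_0})|x)-\lambda$ is nonnegative, and $\psi(x_{i_0})=t$.

We claim that $\psi\ge3t/4$ within distance $ct^{1/\beta}$ of $x_{i_0}$. For $\beta\le1$ this is immediate. For $\beta>1$ we use the argument behind Glaeser's inequality. Take $r=\frac12\min(x_0,1-x_0)t^{1/\beta}$ in

$$0\le\psi(x_{i_0}\pm r)\le t\pm r\psi'(x_{i_0})+Lr^\beta .$$

This gives $|\psi'(x_{i_0})|\le Ct^{1-1/\beta}$, and Taylor's formula proves the claim.

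By Assumption 1, $p_i(\theta)\ge\psi(x_i)-L^2(x_i-x_{i_0})_+$. Put $r_1=\lfloor cnt^{\max(1,1/\beta)}\rfloor$ and $r_2=\lfloor cnt^{1/\beta}\rfloor$, with $c$ small. Then $p_i(\theta)\ge t/2$ for $i_0-r_2\le i\le i_0+r_1$, and $p_i(\theta)\ge0$ for all smaller $i$.

Let $v=i_0+r_1$. If $e_{i_0}>t$, Lemma A.1(a) gives $S_{v-r+1,v}(\theta)\le0$ for some $r>r_1$. This sum has mean at least $(t/2)\min(r,r_2+1)$. Apply (8) twice to the negatives of the centred sums:

- for $r\le r_2+1$, with $a=t(r_1+1)/4$ and $\eta=t/4$;
- for larger $r$, with $a=t(r_2+1)/4$ and $\eta=a/n$.

Since $\beta\le 2$, the result is

$$P(e_{i_0}>t)\le e^{-cnt^{2+\max(1,1/\beta)}}+e^{-cnt^{2+2/\beta}}\le2e^{-cnt^{2+2/\beta}}.$$

Integration gives $\mathcal R_0(\hat f)\le Cn^{-\beta/(\beta+1)}$.

*Step 2: the average upper bound.* Since $\mathcal P_\beta\subset\mathcal P_1$ for $\beta>1$, assume $\beta\le1$. For $0<t\le1$, let $\nu(t)=\#\{i:e_i>t\}$ and $\theta_j=jt/(4L)$.

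Consider those groups $\{i:\theta_j<\hat f_i\le\theta_{j+1}\}$ that contain an index with $e_i>t$. There are at most $C/t$ of them. In each, let $I_j$ run from the first index of the group to the last index $v_j$ of the group with $e_{v_j}>t$.

If $i\in I_j$ and $e_i>t$, then $p_i(\theta_j)\ge3t/4$. In particular $\theta_j>f(x_{v_j})$, so $p_i(\theta_j)\ge0$ throughout $I_j$. With $P_j=\sum_{i\in I_j}p_i(\theta_j)$, these facts and Lemma A.1(a) give

$$\tfrac34t\,\nu(t)\le\sum_jP_j,\qquad P_j\le D(I_j).$$

By Lemma A.2, $E\sum_jP_j\le Ca/t+Cn/a$. Taking $a=\sqrt{nt}$ gives

$$E\nu(t)\le Cn^{1/2}t^{-3/2}.\tag{10}$$

This bound does not use Assumption 2.

Now put $r=n(t/(4L))^{1/\beta}$. Monotonicity of $f$ and Assumption 2 give $p_i(\theta_j)\ge t/2$ when $0\le v_j-i\le r$. Hence $P_j\ge(t/2)\min(|I_j|,r)$.

If $|I_j|>r$, then $P_j\le2(D(I_j)-tr/4)_+$. By Lemma A.2, these $P_j$ have expected sum at most $Ct^{-1-1/\beta}$.

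If $|I_j|\le r$, then $P_j\le2a+2(D(I_j)-a-t|I_j|/4)_+$ for any $a>0$. These $P_j$ have expected sum at most $Ca/t+Cn/(a^3t^2)$. Take $a=(n/t)^{1/4}$. Together the two cases give

$$E\nu(t)\le Ct^{-2-1/\beta}+Cn^{1/4}t^{-9/4}.\tag{11}$$

Use (10) below $t_0=n^{-\beta/(\beta+2)}$ and (11) above it. Then

$$E\sum_i(e_i)_+^2=\int_0^12t\,E\nu(t)\,dt\le C\bigl\{(nt_0)^{1/2}+t_0^{-1/\beta}+(n/t_0)^{1/4}\bigr\}\le Cn^{1/(\beta+2)}.$$

*Step 3: the lower bounds.* For the pointwise bound take $K=1$. For the average bound with $\beta\le1$, take $K=n^{\beta/(\beta+2)}$. Put

$$N=n/K,\qquad h=(nK)^{-1/(2\beta+2)},\qquad\delta=h^\beta .$$

In both cases $h\le1/K$, $K\delta\le1$, $nh\to\infty$ and $nh\delta=\sqrt N$. Define $f(x)=3/8+x/4$ and

$$w(x)=\frac1n+\delta\sum_{j\in\mathbb Z}\phi\Bigl(\frac{x-x_{i_0}-j/K}h\Bigr),\qquad G(z|x)=(1-w(x))G_0(z)+w(x)G_1(Kz).$$

Since $Kw\le2$, this model lies in $\mathcal P_\beta$. It also has the additional properties stated in the theorem.

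Fix $i$ with $x_i\ge x_0/2$. Set $\theta=f(x_i)+1/(16K)$ and $u=i-\lfloor x_0N/4\rfloor$. For $l\ge u$ we have $\theta-f(x_l)\le1/8$, so $p_l(\theta)\le w(x_l)$. For $l\ge i+N/2$ we have $\theta-f(x_l)\le-1/(16K)$, so $p_l(\theta)\le-cw(x_l)$.

The sum of $w$ over any $r$ consecutive design points lies between $cr/\sqrt N-C\sqrt N$ and $Cr/\sqrt N+C\sqrt N$. There are therefore constants $c_1,C_1$ such that

$$ES_{u,v}(\theta)\le C_1\sqrt N-c_1(v-i+1)/\sqrt N\qquad\text{for all }v\ge i .$$

By (8), with probability at least $1-e^{-8}$,

$$S_{i,v}(\theta)-ES_{i,v}(\theta)<\sqrt N/c_1+c_1(v-i+1)/\sqrt N\qquad\text{for all }v\ge i.$$

The sum $S_{u,i-1}(\theta)$ is independent of this event. Its variance has order $N$, because $0\le p_l(\theta)\le w(x_l)\to0$ for $u\le l<i$. By the Berry–Esseen theorem, it falls more than $(C_1+1/c_1)\sqrt N$ below its mean with probability at least $c$.

When both events occur, Lemma A.1(b) gives $\hat f_i\ge\theta$, and so $e_i\ge cw(x_i)$. Thus

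$$Ee_i^2\ge c\,w(x_i)^2 .$$

For $K=1$ and $i=i_0$, this is at least $c\delta^2=cn^{-\beta/(\beta+1)}$. For the other choice of $K$, at least $cnKh$ of these indices have $w(x_i)\ge\delta$. The average risk is then at least $cKh\delta^2=cn^{-(\beta+1)/(\beta+2)}$.

For $\beta>1$, the average lower bound is proved in Step 2 of the next proof. ∎

### Proof of Theorem 3.1

Put $b=\min(\beta,1/2)$ and $\rho=(n/k^3)^{1/2}$. From (4), $k=n^{\min\{\beta,\,3\beta/(5\beta+2),\,1/3\}}$, and

$$\rho\ge1,\qquad m=\lceil nk^{-1/b}\rceil,\qquad nk^{-1/b}\ge1,\qquad m-1\le k/\rho\le m\le2k.\tag{12}$$

The target rate is $n^{-\gamma}=(nk)^{-1/2}$.

*Step 1: the average lower bound for $\beta\le1/2$.* Let $K=\lfloor k\rfloor$ and $\delta=1/k$. For $j=1,\dots,K$, define

$$U_j=\Bigl[\frac{j-1}K,\frac{j-1/2}K\Bigr],\qquad a_j=\frac14+\frac{j-1}{4K},\qquad Y_j=\Bigl[a_j,a_j+\frac1{8K}\Bigr].$$

For $\sigma\in\{0,1\}^K$, let $f^\sigma=a_j+\sigma_j/(8K)$ on the strip $U_j$. Interpolate linearly between strips, and keep $f^\sigma$ constant after the last one. Then $f^\sigma$ is nondecreasing and 1-Lipschitz, with values in $[1/4,1/2]$.

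In this step, a cell $J$ is a set of $m$ consecutive design points, with centre $x_J$. In each strip choose of order $n/(km)$ disjoint cells for which $[x_J-m/(2n),x_J+m/(2n)]$ lies in the strip. For $\tau_J\in\{0,1\}$, put

$$w(x)=\delta\sum_J\tau_J\,\phi\bigl(n(x-x_J)/m\bigr).$$

At $x\in U_j$, let the response be a mixture of the uniform laws on $[0,1/4]$, $Y_j$ and $[3/4,1]$, with weights

$$\lambda-\sigma_jw(x),\qquad w(x),\qquad1-\lambda-(1-\sigma_j)w(x).\tag{13}$$

Outside the strips use the weights $\lambda,0,1-\lambda$.

The conditional cdf equals $\lambda$ at $f^\sigma(x)$, and the density is at most 8. Between $x$ and $x'$ the cdf changes by at most $C\delta\min(1,n|x-x'|/m)$, which by (12) is at most $C|x-x'|^\beta$. Since $f^\sigma$ is Lipschitz, all these models lie in $\mathcal P_\beta$.

Take the $\sigma_j$ to be fair coins and the $\tau_J$ to be Bernoulli with mean $\pi=1/(2\rho)$, all independent. Given $\sigma_j=s$, the cells in strip $j$ are independent. Each has law

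$$Q_s=(1-\pi)P_*+\pi P_s,$$

where $P_*$ corresponds to $\tau_J=0$ and $P_s$ to $\tau_J=1$. We bound $H^2(Q_0,Q_1)$.

Let $\mathcal S$ be the set of indices in the cell whose responses fall in $Y_j$. It has the same law under $P_0$ and $P_1$, and it is empty under $P_*$. Under $P_s$ and given $\mathcal S$, the other responses are independent, and each falls in $[0,1/4]$ with probability $\lambda+O(\delta)$. The squared Hellinger distance between the two conditional laws is therefore at most $C(m-|\mathcal S|)\delta^2$.

On $\{\mathcal S\ne\emptyset\}$ we have $Q_s=\pi P_s$, and $P_s(\mathcal S\ne\emptyset)\le m\delta$. This event contributes at most $C\pi m(m-1)\delta^3$ to $H^2(Q_0,Q_1)$.

On $\{\mathcal S=\emptyset\}$ we have $Q_s\ge P_*/2$. Writing $\bar P_s=P_s(\cdot\,|\,\mathcal S=\emptyset)$, this event contributes at most

$$C\pi^2\sum_{s=0}^1\chi^2(\bar P_s,P_*)\le C\pi^2\{(1+C\delta^2)^m-1\}\le C\pi^2m\delta^2 .$$

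By (12), $(m-1)\delta\le1/\rho$. Hence

$$H^2(Q_0,Q_1)\le Cm\delta^2/\rho^2=Ckm/n .\tag{14}$$

Fix $i$ in a cell $J$ of strip $j$ with $\phi(n(x_i-x_J)/m)=1$. There are at least $cn$ such indices in all. Condition on $\tau_J=1$, and compare the laws of the whole sample given $\sigma_j=0$ and given $\sigma_j=1$.

Cell $J$ contributes a squared Hellinger distance of at most $Cm\delta^2\to0$. By (14), the other cells of the strip contribute a bounded total. The remaining observations have the same law in both cases. So (9) applies.

For every $\theta$, (13) gives $|p_i(\theta)|\ge\delta/2$ for at least one of the two values of $\sigma_j$. The Bayes risk at $i$ is therefore at least $c\pi\delta^2$, which has order $(nk)^{-1/2}$. Averaging over $i$ proves the bound.

These models have zero densities, but that is inessential. Replacing $G$ by $(1-n^{-2})G+n^{-2}G_1$ makes the quantile unique and changes every risk by $O(1/n)$.

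*Step 2: the remaining lower bounds.* Use the functions $f^\sigma$ with $K=\lfloor n^{1/3}\rfloor$, and take $G=G_1$ at every $x$. These models belong to every $\mathcal P_\beta$.

Changing one $\sigma_j$ affects $O(n/K)$ observations, each by a squared Hellinger distance $O(K^{-2})$. So (9) applies. For each $i$, there is a $j$ such that changing $\sigma_j$ moves $f^\sigma(x_i)$ by at least $1/(16K)$. Any $\theta$ then has $|p_i(\theta)|\ge c/K$ under one of the two models. The Bayes risk at every $i$ is thus at least $cn^{-2/3}$, which bounds both $\mathcal R_0$ and $\mathcal R$ from below.

For $\beta\le1$, take $\delta=n^{-\beta/(2\beta+1)}$ and $w(x)=\delta\phi((x-x_{i_0})/\delta^{1/\beta})$. Use (13) on all of $[0,1]$, with a single $\sigma\in\{0,1\}$, middle interval $[1/4,3/8]$, and $f\equiv1/4+\sigma/8$. The two models differ at $O(\delta^{-2})$ observations, each by a squared Hellinger distance $O(\delta^2)$. By (9), every estimator has $\mathcal R_0\ge c\delta^2$.

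*Step 3: the pointwise upper bound.* Let $\alpha=\min(\beta,1)$, $h=n^{-1/(2\alpha+1)}$ and $I=\{i:|x_i-x_{i_0}|\le h\}$. The sample $\lambda$-quantile $\bar\theta$ on $I$ satisfies $|\sum_{i\in I}\xi_i(\bar\theta)|\le1$ almost surely. Hence

$$|p_{i_0}(\bar\theta)|\le(1+D(I))/|I|+Ch^\alpha .$$

Lemma A.2 gives $\mathcal R_0\le Cn^{-2\alpha/(2\alpha+1)}$.

*Step 4: the estimator on one block.* Now use the blocks and cells of Section 3, and fix a block $B$. Sums in this step are over its indices or cells.

The oscillation of $f$ on $B$ is at most $\omega$. Choose $\theta^\circ$ between the extreme values of $f$ on $B$ such that $\sum_ip_i(\theta^\circ)=0$. Then $|p_i(\theta^\circ)|\le L\omega$. Define

$$d_i(\theta)=|p_i(\theta)-p_i(\theta^\circ)|,\qquad\Phi(\theta)=\sum_id_i(\theta)^2+\frac Ak\sum_id_i(\theta).$$

We shall prove that

$$E\,\Phi(\hat\theta_B)\le C\rho.\tag{15}$$

Consider $\theta\ge\theta^\circ$; the other side is symmetric. Put

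$$\Delta_i(\theta)=1(\theta^\circ<y_i\le\theta),\qquad R_J=\sum_{i\in J}\Delta_i,\qquad S_J=\sum_{i\in J}\xi_i(\theta^\circ),$$

and let $R=\sum_JR_J$ and $S=\sum_JS_J$. Since $\xi_i(\theta^\circ)=-\lambda$ whenever $\Delta_i=1$, expanding (5) gives

$$T(\theta)-T(\theta^\circ)\ge W(\theta)+V(\theta)+\frac Ak\bigl(R(\theta)-2|S|\bigr),\tag{16}$$

where

$$W=\frac1m\sum_JR_J(R_J-1),\qquad V=\sum_JV_J,\qquad V_J=\frac2mR_J(S_J+\lambda).$$

For $i,j$ in the same cell, the assumptions and (12) give $|d_i-d_j|\le4L^2(2m/n)^b\le8L^2/k$. Each index has between $m$ and $2m$ partners in its cell. Also $V_J=(2/m)\sum_{i\ne j}\xi_i(\theta^\circ)\Delta_j$. It follows that

$$EW\ge\sum_id_i^2-\frac{8L^2}k\sum_id_i,\qquad EV\ge-\frac{8L^2}k\sum_id_i .$$

Fix $s\ge\rho$. The set $\{\theta\in[\theta^\circ,1]:s\le\Phi(\theta)\le2s\}$, if nonempty, is an interval $[\theta_1,\theta_2]$ with $\Phi(\theta_1)=s$. Because $A=48L^2$, on this interval

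$$EW(\theta_1)+\frac AkER(\theta_1)+EV(\theta)\ge s-\frac s6-\frac{2s}6=\frac s2 .$$

Both $W$ and $R$ are nondecreasing in $\theta$. By (16), $\hat\theta_B\in[\theta_1,\theta_2]$ therefore requires one of the following four quantities to be at least $s/8$:

$$\frac{2A}k|S|,\qquad\frac Ak(ER-R)(\theta_1),\qquad(EW-W)(\theta_1),\qquad\sup_{[\theta^\circ,\theta_2]}|V-EV| .$$

We show that each of these events has probability at most $C\rho^2/s^2$.

(i) Since $ES=0$ and $ES^2\le2n/k$, Chebyshev's inequality handles the first event.

(ii) Since $ER(\theta_1)\le ks/A$, the lower-tail bound for Bernoulli sums gives probability at most $e^{-cks}$ for the second.

(iii) For the third we use the inequality of Janson (1990). If $X$ counts the members of a fixed family of sets that are contained in a random set with independent inclusions, then

$$P(X\le EX-t)\le e^{-t^2/(2\bar\Delta)}.$$

Here $\bar\Delta$ sums the joint inclusion probabilities over ordered pairs of intersecting sets, including identical ones.

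The variable $X=mW(\theta_1)/2$ counts pairs within cells. With $\mu_J=ER_J(\theta_1)$, the Cauchy–Schwarz inequality gives

$$\bar\Delta\le\sum_J(\mu_J^2+\mu_J^3)\le Cm^2\sum_id_i(\theta_1)^2\le Cm^2s .$$

The third event thus has probability at most $e^{-cs}$.

(iv) For $\theta\le\theta'$, monotonicity of $R_J$ gives

$$\sum_J\{V_J(\theta')-V_J(\theta)\}^2\le\sum_JV_J(\theta')^2-\sum_JV_J(\theta)^2 .$$

Let $v^2=\sum_JV_J(\theta_2)^2$. The vectors $(V_J(\theta))_J$, for $\theta^\circ\le\theta\le\theta_2$, include zero and can be covered by $1+\eta^{-2}$ Euclidean balls of radius $\eta v$. The processes $V_J$ are independent. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner (1996, Sections 2.2–2.3)) therefore give

$$E\sup_{[\theta^\circ,\theta_2]}|V-EV|^4\le CEv^4\le C\Bigl(\sum_JEV_J(\theta_2)^2\Bigr)^2+C\sum_JEV_J(\theta_2)^4.\tag{17}$$

For $q\in\{2,4\}$, expand $R_J^q$ as a sum of products $\Delta_{j_1}\cdots\Delta_{j_q}$. For each product, $|S_J+\lambda|$ is at most 5 plus the absolute value of the sum of $\xi_i(\theta^\circ)$ over the other indices of $J$. That sum is independent of the product. Its mean is $O(m/k)=O(1)$, so its $q$th moment is at most $Cm^{q/2}$. Now writing $\mu_J=ER_J(\theta_2)$, we obtain

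$$EV_J(\theta_2)^q\le Cm^{-q/2}ER_J(\theta_2)^q\le Cm^{-q/2}(\mu_J+\mu_J^q).$$

By (12) and $\Phi(\theta_2)\le2s$, we have $\sum_J\mu_J/m\le C\rho s$ and $\sum_J\mu_J^2/m\le Cs$. Hence (17) is at most $C\rho^2s^2$, and Markov's inequality handles the fourth event.

Thus $P(\hat\theta_B\in[\theta_1,\theta_2])\le C\rho^2/s^2$. Multiplying by $2s$ and summing over $s=2^l\rho$, $l\ge0$, proves (15).

*Step 5: the average upper bound.* Let $i\in B$. If $|f(x_i)-\hat\theta_B|\le\omega$, then $\tilde f_i$ lies between $f(x_i)$ and $\hat f_i$, and within $2\omega$ of $f(x_i)$. Thus

$$|p_i(\tilde f_i)|\le\min(|e_i|,2L\omega).$$

If $f(x_i)<\hat\theta_B-\omega$, then (6) gives

$$0\le p_i(\tilde f_i)\le p_i(\hat\theta_B)+\min(|e_i|,L\omega).$$

In this case $\hat\theta_B$ exceeds $f$ throughout $B$. The numbers $p_j(\hat\theta_B)=d_j+p_j(\theta^\circ)$, with $d_j=d_j(\hat\theta_B)$, are then nonnegative and have sum $\sum_jd_j$. Consequently

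$$\sum_{j\in B}p_j(\hat\theta_B)^2\le\sum_jd_j^2+2L\omega\sum_jd_j\le\Phi(\hat\theta_B).$$

The case $f(x_i)>\hat\theta_B+\omega$ is symmetric.

There are at most $2k$ blocks. By (15), (10) and its reflection,

$$E\sum_{i=1}^np_i(\tilde f_i)^2\le Ck\rho+C\int_0^{2L\omega}t\cdot n^{1/2}t^{-3/2}\,dt\le C(n/k)^{1/2}.$$

Dividing by $n$ gives $\mathcal R(\tilde f)\le Cn^{-\gamma}$. ∎

### Proof of Theorem 4.1

Let $a=\min(\lambda,1-\lambda)/8$. For $0<|z|\le a$, let $\Psi(z,x)$ be the right side of (7) minus $\lambda$. Put $\Psi(0,x)=0$, and keep $\Psi$ constant in $z$ beyond $\pm a$.

The derivative in $z$ of its first term is $\phi(u)-u\phi'(u)/\beta$, where $u=(x-x_0)/|z|^{1/\beta}$. This is nonnegative and bounded. Hence $\Psi$ is nondecreasing and Lipschitz in $z$, and $|\Psi|\le2a$. Define

$$G(z|x)=\begin{cases}G_0(z)\{1+\Psi(z,x)/\lambda\},&z\le0,\\ 1-\{1-G_0(z)\}\{1-\Psi(z,x)/(1-\lambda)\},&z>0.\end{cases}$$

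This is a Lipschitz cdf that satisfies (7) for $0<|z|\le a$. For each $z$, it depends on $x$ only through a bounded multiple of one bump $h^\beta\phi((x-x_0)/h)$. The model therefore lies in $\mathcal P_\beta$. Uniqueness of the quantile and $g(0|x_0)=1$ follow from (7).

Fix $t>0$. Put $t_n=tn^{-\beta/(2\beta+2)}$, $\theta=1/2+t_n$ and $\zeta=\kappa t^{1+1/\beta}$. By (7), $p_i(\theta)$ is the sum of two nonnegative terms. The bump terms vanish beyond $o(n)$ indices from $i_0$, and on each side they sum to $(\zeta/2+o(1))\sqrt n$. The other terms sum to $nt_n^{2+1/\beta}=o(\sqrt n)$.

The centred partial sums on the two sides of $i_0$, divided by $\sqrt n$, converge to independent Brownian motions with variance parameter $\lambda(1-\lambda)$. Over the $o(n)$ indices of the bump they are $o_p(\sqrt n)$. With an empty sum read as zero, it follows that jointly

$$n^{-1/2}\min_{u\le i_0}S_{u,i_0-1}(\theta)\xrightarrow{d}\min(0,\zeta/2-M_1),\qquad n^{-1/2}\max_{v\ge i_0}S_{i_0,v}(\theta)\xrightarrow{d}\zeta/2+M_2 .$$

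Here $M_1$ and $M_2$ are independent Brownian maxima over times $x_0$ and $1-x_0$. By the reflection principle, $M_1-M_2$ has the law of $M$.

Adding the two limits shows that $n^{-1/2}\min_{u\le i_0}\max_{v\ge i_0}S_{u,v}(\theta)$ converges in law to

$$\min\{\zeta/2+M_2,\ \zeta-(M_1-M_2)\}.$$

This variable is almost surely nonzero, and it is negative exactly when $M_1-M_2>\zeta$. Both parts of Lemma A.1, with continuity in $t$, now give

$$P(\hat f_{i_0}-1/2>t_n)\to P(M>\kappa t^{1+1/\beta}).$$

Reflection gives $P(\hat f_{i_0}-1/2<-t_n)\to P(M<-\kappa t^{1+1/\beta})$. These two limits, for all $t>0$, prove the theorem. ∎
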